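# Strong convergence of linear multi-step methods for monotone inclusions: a classification at constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear multi-step methods (LMM) solve a monotone inclusion $T(x)\ni0$ by evaluating resolvents of $T$, and in general their iterates converge only weakly. We ask when two such methods converge strongly, from all starting values, for the same mappings $T$. The question is settled for exact iterations with constant step size, and for all strongly stable methods satisfying a strict form of A-stability. A method and a step size determine an order of dissipation $2n$ and a dispersion polynomial of degree less than $2n$. If these data agree, the two iterations converge strongly for the same mappings. If they differ and the Hilbert space is infinite-dimensional, each converges strongly for a mapping on which the other does not. For methods of second order accuracy, strong convergence therefore depends on the exact value of the step size. For instance, there is a maximal monotone mapping for which the two-step backward differentiation formula converges strongly from all starting values if and only if the step size is irrational.

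**Key words.** proximal point algorithm – monotone operator – linear multi-step method – strong convergence – numerical dispersion

## 1. Introduction

Let $X$ be a real Hilbert space, let $T:X\rightrightarrows X$ be maximal monotone, and suppose that the inclusion

$$T(x)\ni0\tag{1}$$

has a solution. The *proximal point algorithm* (PPA) then converges weakly to one [19]. Convergence in norm may fail, as was shown by Genel and Lindenstrauss [9], and by Güler [11] for a subdifferential. See [3, 5] for recent counterexamples of this kind.

The PPA is the implicit Euler scheme for

$$\dot x(t)\in-T(x(t)).\tag{2}$$

Pennanen and Svaiter [17] proposed to solve (1) by applying an implicit *linear multi-step method* (LMM) to (2) instead. With real coefficients $\alpha_j,\beta_j$ and a constant step size $c>0$, their method reads as follows.

**Algorithm 1**

0. Choose $x^0,\dots,x^{m-1},v^0,\dots,v^{m-1}\in X$ and let $k=m$;
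1. Set $s^k=\sum_{j=1}^m(\alpha_jx^{k-j}-\beta_jcv^{k-j})$;
2. Compute $x^k=(I+cT)^{-1}(s^k)$;
3. Set $v^k=(s^k-x^k)/c\in T(x^k)$, increase $k$ by one and return to 1.

They proved weak convergence under conditions on the coefficients. They also remarked that no LMM is best in general, and that following (2) accurately is probably undesirable when the aim is to solve (1).

This paper asks how the choice of the LMM affects *strong* convergence. We call $M=(\alpha,\beta,c)$ a *scheme*, and a sequence generated by Algorithm 1 a *run*. Let $\mathcal S(M)$ be the set of maximal monotone mappings on $X$ that have a zero and for which $\{x^k\}$ converges strongly in every run of $M$. When is $\mathcal S(\tilde M)\subset\mathcal S(M)$?

The closest earlier results compare a discrete method with (2). When the step sizes are square summable but not summable, the PPA and (2) have the same asymptotic behavior, by work of Passty [16], Miyadera and Kobayasi [13], and Sugimoto and Koizumi [20]. Güler [11] obtained such an equivalence for subdifferentials without requiring the steps to vanish. These results are surveyed in [2, 18]. Nevanlinna [14] showed that if a solution of (2) converges strongly, suitable LMMs approximate it uniformly on $[0,\infty)$ as the step size tends to zero. None of these results covers a general $T$ and a fixed step size.

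We answer the question for the schemes that we call admissible. These include the methods of [17] and the inertial proximal method [1] with constant inertia in $[0,1/3]$. An admissible scheme replaces $d/dt$ in (2) by an operator $K(d/dt)$, where $K(s)=s+a_2s^2+a_3s^3+\cdots$. Let $a_{2n}$ be the first nonzero coefficient of even index. For infinite-dimensional $X$, we prove that

$$\mathcal S(\tilde M)\subset\mathcal S(M)\iff\tilde n=n\ \text{ and }\ \tilde a_i=a_i\ \text{ for all }i<2n.$$

Two of these sets are thus either equal or incomparable. The schemes of first order accuracy ($n=1$) form a single class. For those of second order accuracy ($n\ge2$), the coefficient $a_3$ is a nonzero multiple of $c^2$, so every step size gives a different class. Any countable set can then be prescribed as the set of step sizes for which strong convergence fails.

The odd coefficients matter for the following reason. We construct a mapping for which a run of $M$ is a bump that travels to infinity ever more slowly and keeps its shape. A scheme with different odd coefficients tries to disperse the bump into an oscillating wave. The domain of the mapping contains only nonnegative profiles, and the bump is destroyed instead.

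Several of the tools are borrowed. The energy inequality of Section 2 is a form of Dahlquist's G-stability [8], and Lemma 3 follows the almost-orbit argument of [16, 13]. Prescribing an orbit and then extending the mapping is the approach of [9]; see also [3]. The conflict between dispersion and positivity is familiar from Godunov's order barrier [10], and we detect it with a concentration function as in [12]. Our mappings are obtained by maximal extension, and we do not claim that they are single-valued or subdifferentials.

Section 2 introduces the invariants and the basic estimates. Section 3 shows that equal invariants give equal sets $\mathcal S(M)$. Sections 4 and 5 construct the separating mappings, and the classification is stated as Theorem 4.

## 2. Dissipation, dispersion and an energy inequality

Given a scheme, define

$$p(\zeta)=1-\sum_{j=1}^m\alpha_j\zeta^j,\qquad q(\zeta)=1+\sum_{j=1}^m\beta_j\zeta^j .$$

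**Definition 1.** A scheme is *admissible* if

1. $\zeta=1$ is a simple root of $p$, and $p$ has no other root in $|\zeta|\le1$;
2. $q(1)>0$, and $\operatorname{Re}\,(q(\zeta)/p(\zeta))>0$ whenever $|\zeta|=1$, $\zeta\ne1$.

Condition 1 is strong stability together with $\sum\alpha_j=1$. Condition 2 is a strict form of A-stability. For an admissible scheme, define the *time step* $h=-cq(1)/p'(1)>0$ and the *symbol*

$$K(s)=\frac{p(e^{-hs})}{c\,q(e^{-hs})}=\sum_{i\ge1}a_is^i,\qquad a_1=1 .$$

Since $\operatorname{Re}K(\mathrm i\omega)>0$ for small real $\omega\neq0$, there is a first nonzero even coefficient $a_{2n}$, and $(-1)^na_{2n}>0$. We call $2n$ the *order of dissipation*, the odd polynomial $A(s)=\sum_{i<2n}a_is^i$ the *dispersion polynomial*, and the pair $(n,A)$ the *type* of the scheme. Objects belonging to a second scheme $\tilde M$ will carry a tilde.

*Example 1.* In [17, Theorem 1], the method is strongly stable, $\sum\alpha_j=1$, and $|\beta_j|\le\alpha_j$, with strict inequality for some $j_0$. Such a scheme is admissible, with $n=1$.

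*Proof.* Let $p_\pm(\zeta)=\frac12\sum(\alpha_j\pm\beta_j)\zeta^j$. Then $q(1)=2p_+(1)>0$. For $|\zeta|=1$ we have $\operatorname{Re}(q\bar p)=|1-p_-|^2-|p_+|^2$, and

$$|1-p_-(\zeta)|\ge p_+(1)+\tfrac12\sum(\alpha_j-\beta_j)(1-\operatorname{Re}\zeta^j)\ge p_+(1)\ge|p_+(\zeta)| .$$

Since $\zeta^{j_0}$ occurs in both $p_+$ and $p_-$, equality throughout forces $\zeta^j=1$ whenever $\alpha_j>0$. Then $p(\zeta)=0$, so $\zeta=1$. The term $j=j_0$ also shows that $\operatorname{Re}(q\bar p)$ is at least a positive multiple of $|1-\zeta|^2$ near $1$. $\square$

*Example 2.* The inertial method $s^k=x^{k-1}+\vartheta(x^{k-1}-x^{k-2})$ has $q=1$ and

$$\operatorname{Re}p(e^{\mathrm i\omega})=(1-\cos\omega)(1-\vartheta-2\vartheta\cos\omega).$$

For $0\le\vartheta<1/3$ it is admissible with $n=1$. For $\vartheta=1/3$ it is the two-step backward differentiation formula (BDF2), which is admissible with $n=2$ and $A(s)=s-\frac34c^2s^3$.

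All schemes below are admissible. The function

$$g(\zeta)=\frac{c\,q(\zeta)}{h\,p(\zeta)}-\frac{1+\zeta}{2(1-\zeta)}$$

is analytic on the closed unit disc. Its real part is nonnegative on the circle, and hence in the disc. It follows that $q$ has no root in the closed disc. Expanding $1/(hK(s))=\frac12\coth(hs/2)+g(e^{-hs})$ at $s=0$, we find that $n\ge2$ implies $g(1)=0$, hence $g'(1)\le0$, and

$$a_3=-h^2\left(\tfrac1{12}-g'(1)\right)<0\qquad(n\ge2).\tag{3}$$

This is Dahlquist's order barrier [7]. Note that $n$ and $g$ do not depend on $c$, whereas $h$ is proportional to $c$.

Define

$$\mathcal K(\zeta)=\frac{p(\zeta)}{c\,q(\zeta)}=\sum_{j\ge0}\mathcal K_j\zeta^j,\qquad\mathcal L(\zeta)=\frac{h\mathcal K(\zeta)}{1-\zeta}.$$

Then $\mathcal L(1)=1$ and $1/\mathcal L=\frac12(1+\zeta)+(1-\zeta)g$. Fix $r\in(0,1)$ such that the Taylor coefficients of $\mathcal K$, $\mathcal L$, $1/\mathcal L$ and $g$ are $O(r^j)$. We let power series act on sequences $\{d^k\}_{k\in\mathbb Z}$ that are bounded as $k\to-\infty$, with $\zeta$ acting as the delay $(\zeta d)^k=d^{k-1}$. Write $\nabla=1-\zeta$ and

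$$\operatorname{osc}_l(d)=\sum_{j\ge0}r^j\|\nabla d^{l-j}\| .$$

With $C$ denoting a constant that may change from line to line,

$$\|(\mathcal Ld)^l-d^l\|+\|(\mathcal Kd)^l\|\le C\operatorname{osc}_l(d).\tag{4}$$

If $d$ is bounded and $\nabla d^k\to0$ as $k\to\infty$, then $\operatorname{osc}_l(d)\to0$ as $l\to\infty$.

**Lemma 1.** *There are $\delta,C>0$, depending only on the scheme, such that for every such sequence $d$ and all $l<N$,*

$$\|(\mathcal Ld)^N\|^2+\delta\sum_{k=l+1}^N\|\nabla^nd^k\|^2\le\|d^l\|^2+2h\sum_{k=l+1}^N\langle(\mathcal Kd)^k,d^k\rangle+C\operatorname{osc}_l(d)\sup_{k\le N}\|d^k\| .$$

*Proof.* On the unit circle, $\operatorname{Re}g=\operatorname{Re}\mathcal K/(h|\mathcal K|^2)$ is positive away from $1$, and near $1$ it is comparable to $|1-\zeta|^{2n-2}$. We can therefore choose $\delta>0$ so that $2\operatorname{Re}g\ge\delta|(1-\zeta)^{n-1}/\mathcal L|^2$ on the circle.

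Assume first that $d^k=d^l$ for $k\le l$. Put $y=\mathcal Ld$ and $u=\nabla y=h\mathcal Kd$. Then $y^l=d^l$ and $d^k=\frac12(y^k+y^{k-1})+(gu)^k$, so

$$2h\sum_{k=l+1}^N\langle(\mathcal Kd)^k,d^k\rangle=\|y^N\|^2-\|d^l\|^2+2\sum_{k=l+1}^N\langle(gu)^k,u^k\rangle .$$

Let $\hat u^k=u^k$ for $k\le N$ and $\hat u^k=0$ for $k>N$. This sequence has finite support, and the last term equals $2\sum_{k\in\mathbb Z}\langle(g\hat u)^k,\hat u^k\rangle$. By Parseval's identity, it is at least $\delta\sum_k\|(\nabla^{n-1}\mathcal L^{-1}\hat u)^k\|^2$. For $k\le N$, the vector in this sum is $\nabla^nd^k$, which proves the inequality.

In the general case, replace $d^k$ by $d^l$ for $k<l$. For $k>l$, this changes each of $(\mathcal Ld)^k$, $(\mathcal Kd)^k$ and $\nabla^nd^k$ by at most $Cr^{k-l}\operatorname{osc}_l(d)$. These changes account for the last term in the statement. $\square$

We extend each run by $x^k=x^0$ and $v^k=0$ for $k<0$.

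**Lemma 2.** *Let $T$ be maximal monotone and $0\in T(\bar x)$. For a run of an admissible scheme, let $\Delta=\max_{0\le k<m}(\|x^k-\bar x\|+\|v^k\|)$. Then*

1. *$f=v+\mathcal Kx$ is absolutely summable, and $\sup_k\|x^k-\bar x\|\le C\Delta$, where $C$ depends only on the scheme;*
2. *$\sum\|\nabla^nx^k\|^2<\infty$ and $\nabla x^k\to0$;*
3. *$\{\|x^k-\bar x\|\}$ converges, and $\{x^k\}$ converges weakly to a zero of $T$;*
4. *$\sum_{k\ge m}\langle v^{k+i}-v^k,x^{k+i}-x^k\rangle<\infty$ for each $i\ge1$.*

*Proof.* The sequence $cqf=cqv+px$ vanishes outside $0\le k<m$. Since $q$ has no root in the closed disc, $\sum\|f^k\|\le C\Delta$. Let $d=x-\bar x$ and $S_N=\sup_{k\le N}\|d^k\|$, where $N\ge m$. Monotonicity gives $\langle(\mathcal Kd)^k,d^k\rangle\le\|f^k\|\|d^k\|$ for $k\ge m$. By Lemma 1 with $l=m-1$, we get $\|(\mathcal Ld)^k\|^2\le C\Delta S_N$ for all $k\le N$. Applying $\mathcal L^{-1}$ gives $S_N\le C\Delta$. This proves 1, and Lemma 1 now gives the summability in 2.

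If $a$ is bounded and $\nabla^2a^k\to0$, then $a^{k+J}-a^k=J\nabla a^k+o(1)$ for every fixed $J$, so $\nabla a^k\to0$. Repeating this argument, we pass from $\nabla^nx^k\to0$ to $\nabla x^k\to0$.

By (4), $v^k\to0$, so all weak cluster points of $\{x^k\}$ are zeros of $T$. Lemma 1 and (4) give $\limsup_N\|d^N\|^2\le\|d^l\|^2+o(1)$ as $l\to\infty$. Thus $\{\|d^k\|\}$ converges for each zero $\bar x$, and Opial's lemma [15] yields 3. Finally, 4 follows from Lemma 1 applied to the bounded sequence $d^k=x^{k+i}-x^k$. $\square$

A scheme also acts on bounded functions $Z:\mathbb R\to X$, by $\mathcal KZ(t)=\sum_j\mathcal K_jZ(t-jh)$. By the definition of $K$, we have $\sum_j\mathcal K_j=0$ and $\sum_j\mathcal K_j(-jh)^i/i!=a_i$. If $Z$ is smooth on $[t/2,t]$, Taylor's formula and the decay of $\mathcal K_j$ give, for $t\ge1$,

$$\mathcal KZ(t)=\sum_{i=1}^{J-1}a_iZ^{(i)}(t)+O\Big(\sup_{[t/2,t]}\|Z^{(J)}\|+t^{-2}\Big).\tag{5}$$

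The constant depends only on the scheme, on $J$, and on bounds for $\sup\|Z\|$ and for $\|Z^{(i)}(t)\|$, $i<J$.

## 3. Schemes of equal type

We use the enlargement of Burachik, Iusem and Svaiter [6]: $u\in T^\eta(z)$ means that $\langle u-v,z-x\rangle\ge-\eta$ for all $(x,v)\in\operatorname{gph}T$.

**Definition 2.** A bounded sequence $\{z^k\}_{k\in\mathbb Z}$ with $\nabla z^k\to0$ is a *pseudo-run* of $M$ if, for all large $k$,

$$u^k\in T^{\eta_k}(z^k),\qquad u^k+(\mathcal Kz)^k=f^k+\nabla^ne^k,$$

where $\eta_k\ge0$ and $\sum_{k\ge0}(\eta_k+\|f^k\|+\|e^k\|^2)<\infty$.

**Lemma 3.** *If $T\in\mathcal S(M)$, then every pseudo-run of $M$ converges strongly.*

*Proof.* For large $l$, take the run with starting values $x=z^l$ and $v=0$, indexed so that its first computed iterate is $x^{l+1}$. For this run $v=-\mathcal Kx$. Put $d=x-z$. By Lemma 2, $d$ is bounded uniformly in $l$. Moreover, $d^l=0$ and $\operatorname{osc}_l(d)=\operatorname{osc}_l(z)\to0$.

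For $k>l$ we have $\mathcal Kd=-(v-u)-f-\nabla^ne$. Summing by parts $n$ times gives

$$\sum_{k=l+1}^N\langle(\mathcal Kd)^k,d^k\rangle\le\sum_{k=l+1}^N\big(\eta_k+C\|f^k\|+\|e^{k-n}\|\,\|\nabla^nd^k\|\big)+C\sup_{k>l-n}\|e^k\| .$$

Insert this in Lemma 1, and use $2h\|e^{k-n}\|\|\nabla^nd^k\|\le\delta\|\nabla^nd^k\|^2+\delta^{-1}h^2\|e^{k-n}\|^2$. Together with (4), this shows that $\limsup_N\|x^N-z^N\|$ tends to zero as $l\to\infty$. Since each of these runs converges strongly, $\{z^k\}$ is a Cauchy sequence. $\square$

Two schemes of equal type may have incommensurable time steps. To pass from one grid to the other, we average with nonnegative weights.

**Theorem 1.** *If two admissible schemes $M$ and $\tilde M$ have the same type, then $\mathcal S(M)=\mathcal S(\tilde M)$.*

*Proof.* By symmetry, it suffices to take $T\in\mathcal S(\tilde M)$ and show that a run $(x,v)$ of $M$ converges strongly. Regard $x$, $v$ and $f=v+\mathcal Kx$ as step functions on $\mathbb R$, taking their $k$th values on $(kh-h,kh]$. Let $By(t)=h^{-1}\int_{t-h}^ty$, so that $(By)'=h^{-1}\nabla y$, where $\nabla y(t)=y(t)-y(t-h)$. Define $\tilde B$ and $\tilde\nabla$ in the same way with $\tilde h$, and put

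$$Z=\tilde B^{n+1}B^nx,\qquad U=\tilde B^{n+1}B^nv .$$

Then $Z$ is of class $C^{2n}$, and $Z^{(2n)}=(h\tilde h)^{-n}\tilde\nabla^n\tilde B\nabla^nx$. Taylor's formula with integral remainder gives

$$\mathcal KZ=A(d/dt)Z+R*Z^{(2n)},\qquad R(s)=1_{s\ge0}\sum_j\mathcal K_j\frac{(jh-s)_+^{2n-1}}{(2n-1)!},$$

where $R\in L^1(\mathbb R)$. The same holds for $\tilde{\mathcal K}$, with the same $A$ and a kernel $\tilde R\in L^1(\mathbb R)$. Since all these operators commute,

$$U+\tilde{\mathcal K}Z=\tilde B(\tilde B^nB^nf)+\tilde\nabla^n\tilde Be_0,\qquad e_0=(h\tilde h)^{-n}(\tilde R-R)*\nabla^nx .$$

By Lemma 2, $f\in L^1$ and $e_0\in L^2$. Sampling $\tilde By$ on $\tilde h\mathbb Z$ maps $L^1$ into $\ell^1$ and $L^2$ into $\ell^2$. Thus $z^k=Z(k\tilde h)$ and $u^k=U(k\tilde h)$ satisfy the equation in Definition 2 for $\tilde M$.

Next, $(z^k,u^k)=\sum_i\pi_{ki}(x^i,v^i)$, where the weights $\pi_{ki}\ge0$ sum to one and vanish unless $|ih-k\tilde h|\le C$. For large $k$ and any $(y,w)\in\operatorname{gph}T$,

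$$\langle u^k-w,z^k-y\rangle=\sum_i\pi_{ki}\langle v^i-w,x^i-y\rangle-\eta_k\ge-\eta_k,$$

where $\eta_k=\frac12\sum_{i,i'}\pi_{ki}\pi_{ki'}\langle v^i-v^{i'},x^i-x^{i'}\rangle$. Here $|i-i'|$ is bounded, and each pair $(i,i')$ occurs for a bounded number of indices $k$. Hence $\sum\eta_k<\infty$ by part 4 of Lemma 2.

Since $\nabla x^i\to0$, we have $\nabla z^k\to0$, and $z^k-x^i\to0$ as $i,k\to\infty$ with $|ih-k\tilde h|$ bounded. So $z$ is a pseudo-run of $\tilde M$. It converges strongly by Lemma 3, and then so does $\{x^i\}$. $\square$

## 4. A mapping that selects one dispersion polynomial

The following is a classical consequence of the Debrunner–Flor theorem; see [4, Chapter II].

**Lemma 4.** *Every nonempty monotone set $\Gamma\subset X\times X$ is contained in the graph of a maximal monotone mapping whose domain lies in the closed convex hull of the domain of $\Gamma$.*

Let $H$ be the space of complex functions on $(0,\infty)$ that are square integrable for the measure $\operatorname{sech}(\pi\omega/2)\,d\omega$, regarded as a real Hilbert space. For $\xi\in\mathbb R$, let $G(\xi)\in H$ be the function $\omega\mapsto e^{\mathrm i\xi\omega}$, and let $D$ be multiplication by $\mathrm i\omega$. Odd powers of $D$ are skew-symmetric. The curve $G$ is smooth, each $G^{(i)}=D^iG$ has constant norm, $\|G(\xi)\|=1$, and $G(\xi)\rightharpoonup0$ as $\xi\to\infty$. With $\chi=\operatorname{sech}$, the cosine transform of the weight gives

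$$\langle G^{(i)}(\xi),G(\xi')\rangle=\chi^{(i)}(\xi-\xi').$$

The ratio $\chi^{(i)}/\chi$ is a polynomial in $\tanh$ with the parity of $i$. Hence $|\chi^{(i)}|\le C_i\chi$ for all $i$, and $|\chi^{(i)}|\le C_i|\chi'|$ for odd $i$.

If $x$ lies in the closed convex hull $\mathcal D$ of $\{0\}\cup G(\mathbb R)$, its *profile* $F(\xi)=\langle x,G(\xi)\rangle$ therefore satisfies

$$0\le F\le1,\qquad\int_{\mathbb R}F\le\pi,\qquad|F^{(i)}|\le C_iF .\tag{6}$$

By a *clock* we mean a smooth function $\theta:\mathbb R\to\mathbb R$ with $\dot\theta(t)=t^{-\gamma}(\log t)^{-\gamma'}$ for $t\ge2$, where $0<\gamma\le1/2$ and $\gamma'\ge0$. Given a clock and a real odd polynomial $A(s)=s+a_3s^3+\cdots$, define

$$G_\theta(t)=G(\theta(t)),\qquad V_\theta(t)=-A(\dot\theta(t)D)\,G_\theta(t),$$

$$\chi_\theta(s,t)=\chi(\theta(s)-\theta(t)),\qquad\Lambda_\theta(s,t)=\tfrac12|\dot\theta(s)-\dot\theta(t)|\tanh|\theta(s)-\theta(t)| .$$

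Note that $\langle G_\theta(t),V_\theta(t)\rangle=0$.

**Lemma 5.** *If $t_0$ is large enough, then for all $s,t\ge t_0$ and $x\in\mathcal D$,*

$$\langle V_\theta(s),G_\theta(t)\rangle+\langle G_\theta(s),V_\theta(t)\rangle\le-\Lambda_\theta(s,t)\chi_\theta(s,t),\tag{7}$$

$$\langle x,G_\theta(t)\rangle\le\int_t^\infty\langle x,V_\theta(t')\rangle\,dt'+\tfrac14\sup_{t'\ge t_0}\langle x,G_\theta(t')\rangle .\tag{8}$$

*If the symbol of a scheme satisfies $K(s)=A(s)+O(s^J)$, then*

$$\mathcal KG_\theta+V_\theta=O(\dot\theta^J+\dot\theta/t).\tag{9}$$

*Proof.* For $s\le t$, the left side of (7) is

$$\sum_ia_i\big(\dot\theta(s)^i-\dot\theta(t)^i\big)\chi^{(i)}(\theta(t)-\theta(s)).$$

The term $i=1$ equals $-2\Lambda_\theta\chi_\theta$. The other terms have odd $i\ge3$ and are bounded by $C\dot\theta(t_0)^2\Lambda_\theta\chi_\theta$. This proves (7).

If $F$ is the profile of $x$, then $\langle x,V_\theta\rangle=-\sum_ia_i\dot\theta^{i-1}\frac d{dt}F^{(i-1)}(\theta)$. The function $F$ and its derivatives vanish at $+\infty$. The term $i=1$ thus integrates to $F(\theta(t))$. Integrating by parts, and using (6) and the monotonicity of $\dot\theta$, we bound the improper integrals of the other terms by $C\dot\theta(t_0)^2\sup_{t'\ge t_0}F(\theta(t'))$. This proves (8).

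Finally, $G_\theta^{(i)}=(\dot\theta D)^iG_\theta+O(\dot\theta/t)$, so (9) follows from (5). $\square$

**Theorem 2.** *Let $M$ be an admissible scheme with $n\ge2$. There is a maximal monotone mapping $T$ on $H$ such that*

1. *$T^{-1}(0)=\{0\}$;*
2. *$T\notin\mathcal S(M)$;*
3. *$T\in\mathcal S(\tilde M)$ for every admissible $\tilde M$ such that $\tilde a_i\ne a_i$ for some $i<2n$.*

*Proof.* Let $A$ be the dispersion polynomial of $M$, and take a clock with

$$\dot\theta(t)=t^{-\gamma},\qquad\frac1{2n}<\gamma<\frac1{2n-1}.$$

By (7), the set consisting of $(0,0)$ and the pairs $(G_\theta(t),V_\theta(t))$, $t\ge t_0$, is monotone. Let $T$ be an extension given by Lemma 4. Every $x\in\operatorname{dom}T$ lies in the closed convex hull of $0$ and these points $G_\theta(t)$, so

$$\|x\|^2\le\sup_{t\ge t_0}\langle x,G_\theta(t)\rangle .\tag{10}$$

For $(x,v)\in\operatorname{gph}T$ and $t\ge t_0$, monotonicity gives

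$$\langle x,v\rangle\ge0,\qquad\langle x,v\rangle\ge\langle G_\theta(t),v\rangle+\langle x,V_\theta(t)\rangle .\tag{11}$$

If $v=0$, then (11), (8) and (10) imply $x=0$. This proves 1.

Since $2n\gamma>1$, (9) with $J=2n$ shows that $\{G_\theta(kh)\}$ is a pseudo-run of $M$. It consists of unit vectors tending weakly to zero, so 2 follows from Lemma 3.

To prove 3, write

$$\tilde K(s)=A(s)+bs^j+O(s^{j+1}),\qquad b\ne0,\quad2\le j\le2n-1 .$$

If $j$ is even, then $j=2\tilde n$, and so $b\,\mathrm i^j>0$. Let $(x^k,v^k)$ be a run of $\tilde M$. By Lemma 2, $x^k\rightharpoonup0$ and $\{\|x^k\|\}$ converges. Let $F_k$ be the profile of $x^k$, and put

$$\mu=\sup_{R>0}\ \limsup_{k\to\infty}\ \sup_{\xi\in\mathbb R}\int_{\xi-R}^{\xi+R}F_k\ \le\pi .$$

If $\mu=0$, then $\sup F_k\to0$ by (6), and $x^k\to0$ by (10). We assume that $\mu>0$ and derive a contradiction.

Choose $R$ so that, for infinitely many $l$, the integral of $F_l$ over some interval of radius $R$ is at least $0.9\mu$. From now on, $l$ tends to infinity through these indices. We have $F_l\to0$ pointwise, and $F_l(\xi)\le\chi(\theta(t_0)-\xi)$ for $\xi\le\theta(t_0)$. The centers of the intervals therefore tend to $+\infty$, and we can write

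$$\int_{-R}^RF_l(\theta(t_l)+\xi)\,d\xi\ge0.9\mu,\qquad t_l\to\infty .\tag{12}$$

*A test function.* Choose $\omega_0>0$ so small that the function

$$W(\tau,\xi)=2+\operatorname{Re}\sum_{\omega\in\{\omega_0,2\omega_0\}}\exp\big(-\mathrm i\omega\xi-b(\mathrm i\omega)^j\tau\big)$$

satisfies $W(0,\xi)\ge3.8$ for $|\xi|\le R$. It solves $\partial_\tau W+b(-\partial_\xi)^jW=0$, and $0\le W\le4$ for $\tau\ge0$. There is a $\tau_1>0$ with

$$W(\tau_1,\xi)\le25/8\qquad\forall\xi\in\mathbb R .\tag{13}$$

Indeed, if $j$ is even, both exponentials decay. If $j$ is odd, let $|b|(2^j-2)\omega_0^j\tau_1=\pi$. Then $W(\tau_1,\xi)$ has the form $2+\cos\varphi-\cos2\varphi$, which is at most $25/8$.

Let $\psi$ be smooth, with $0\le\psi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take $w\in C_c^\infty(\mathbb R^2)$ with $w(\tau,\xi)=W(\tau,\xi)\psi(\xi/R')$ for $0\le\tau\le\tau_1$. On this strip, $E=\partial_\tau w+b(-\partial_\xi)^jw$ is $O(1/R')$ uniformly. Fix $R'\ge R$ so large that

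$$\pi\tau_1|E(\tau,\xi)|\le\mu/10\qquad(0\le\tau\le\tau_1).\tag{14}$$

The constants below may depend on $w$, but not on $l$ or on the number $\nu$ to be introduced.

*A comparison curve.* Let $\varepsilon=\dot\theta(t_l)$, $\tau=\varepsilon^j(t-t_l)$, and

$$Z(t)=\int w(\tau,\xi)\,G(\theta(t)+\xi)\,d\xi .$$

Since $\gamma j<1$, we have $1/t_l=o(\varepsilon^j)$. The interval $I_l=[t_l,t_l+\tau_1\varepsilon^{-j}]$ thus has length $o(t_l)$, and $\dot\theta=\varepsilon(1+o(1))$ on it. On $[t_l/2,2t_l]$,

$$\dot Z=\dot\theta DZ+\varepsilon^j\int\partial_\tau w\;G(\theta+\xi)\,d\xi,\qquad Z^{(i)}=(\dot\theta D)^iZ+O(\varepsilon^{j+1})\quad(2\le i\le j+1).$$

Integration by parts gives $D^jZ=\int(-\partial_\xi)^jw\;G(\theta+\xi)\,d\xi$. By (5) with $J=j+1$, we obtain, uniformly on $I_l$,

$$\tilde{\mathcal K}Z=A(\dot\theta D)Z+\varepsilon^j\int E\,G(\theta+\xi)\,d\xi+o(\varepsilon^j).\tag{15}$$

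For $t\in I_l$ and $|\xi|\le2R'$, we have $\theta(t)+\xi=\theta(t')$ with $t'-t=O(1/\varepsilon)$. Then $\dot\theta(t')-\dot\theta(t)=O(1/t_l)$, and hence

$$V_\theta(t')=-A(\dot\theta(t)D)G(\theta(t)+\xi)+o(\varepsilon^j).$$

Fix $0<\nu\le1/(16R')$, so that $\nu w\,d\xi$ is a nonnegative measure of mass at most one. Integrate the second inequality of (11), taken at $t'$, against this measure. Using the first inequality of (11) and $\langle Z,A(\dot\theta D)Z\rangle=0$, we get

$$\langle x-\nu Z,\ v+\nu A(\dot\theta D)Z\rangle\ge-o(\varepsilon^j).\tag{16}$$

This is uniform over $t\in I_l$ and $(x,v)\in\operatorname{gph}T$, because $\|x\|\le1$.

*The contradiction.* Let $N=\lfloor\tau_1/(\tilde h\varepsilon^j)\rfloor$, $z^k=Z(t_l+k\tilde h)$ and $d^k=x^{l+k}-\nu z^k$. With $f=v+\tilde{\mathcal K}x$, it follows from (15), (16), (6) and (14) that

$$\langle(\tilde{\mathcal K}d)^k,d^k\rangle\le C\|f^{l+k}\|+\nu\varepsilon^j\Big(\frac\mu{10\tau_1}+C\nu\Big)+o(\varepsilon^j)\qquad(1\le k\le N).$$

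The sequence $d$ is bounded uniformly in $l$, and $\operatorname{osc}_0(d)$ and $\operatorname{osc}_N(d)$ tend to zero. Lemma 1 and (4) give

$$\|d^N\|^2\le\|d^0\|^2+\nu\mu/5+C\nu^2+o(1).$$

Expand the squares. Since $\{\|x^k\|\}$ converges,

$$\langle x^l,z^0\rangle\le\langle x^{l+N},z^N\rangle+\mu/10+C\nu+o(1).$$

By (12), the left side is at least $3.8\cdot0.9\,\mu=3.42\mu$. By (13) and the definition of $\mu$, we have $\langle x^{l+N},z^N\rangle\le\frac{25}8\mu+o(1)$. Letting $l\to\infty$ and then $\nu\to0$, we get $3.42\mu\le3.225\mu$, which is impossible. $\square$

**Corollary 1.** *Let $(\alpha,\beta)$ be the coefficients of an admissible scheme with $n\ge2$, and let $\Sigma\subset(0,\infty)$ be nonempty and at most countable. There is a maximal monotone mapping $T$ on a separable Hilbert space, with $T^{-1}(0)=\{0\}$, such that*

$$T\in\mathcal S(\alpha,\beta,c)\iff c\notin\Sigma .$$

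*For the same $T$, the PPA with any constant step size converges strongly from every point.*

*Proof.* For $c'\in\Sigma$, let $T_{c'}$ be the mapping given by Theorem 2 for $(\alpha,\beta,c')$. Let $T$ be the Hilbert direct sum of these mappings. It is maximal monotone, since the resolvents of the summands are nonexpansive and fix $0$. Runs for $T$ split into runs for the summands, so strong convergence fails for $c\in\Sigma$.

If $c\notin\Sigma$, then by (3) the coefficient $a_3$ differs from that of every $c'\in\Sigma$. Each component of a run therefore converges strongly to zero. By part 1 of Lemma 2 and dominated convergence, so does the run itself. The same argument applies to the PPA, which has $a_2\ne0$. $\square$

Taking BDF2 and $\Sigma=\mathbb Q\cap(0,\infty)$ gives the example in the abstract.

## 5. A case in which less dissipation helps

Theorem 2 does not apply when $\tilde M$ agrees with $M$ below order $2n$ and is less dissipative. For this case we use two curves. The first escapes to infinity, and it is a pseudo-run of $M$ only because $M$ damps an oscillating error. The second is correlated with the first and decays. The more accurate scheme can follow the second curve, which draws all its runs to zero.

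**Theorem 3.** *Let $M$ and $\tilde M$ be admissible schemes, and assume that*

1. *$\tilde n>n$;*
2. *$\tilde a_i=a_i$ for all $i<2n$.*

*Then there is a maximal monotone mapping on $H\times H$ that belongs to $\mathcal S(\tilde M)$ but not to $\mathcal S(M)$.*

*Proof.* Take clocks $\phi,\theta$ and a function $\lambda$ with

$$\dot\phi=\big(t\sqrt{\log t}\big)^{-1/(2n)},\qquad\dot\theta=\frac{\dot\phi}{\sqrt{\log t}},\qquad\lambda=\frac\kappa{t\log t},$$

where $\kappa>0$ will be chosen below. Define $V_\theta$ and $V_\phi$ using the polynomial $\tilde A$. By our assumptions, $K=\tilde A+O(s^{2n})$ and $\tilde K=\tilde A+O(s^{2n+2})$.

Since $\chi^{(2n)}(0)=(-1)^n\|G^{(n)}\|^2\ne0$, we can put $c_0=4/\chi^{(2n)}(0)$ and $\Phi=c_0\chi^{(2n)}$. Choose $r_0\in(0,1]$ and $C_0$ such that $\Phi\ge2$ on $[-r_0,r_0]$ and $|\Phi|\le C_0\chi$ on $\mathbb R$. Define

$$P=(G_\theta,G_\phi),\qquad P^*=(V_\theta,V_\phi)+\lambda P,$$

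$$Q=(G_\theta,0),\qquad Q^*=\big(V_\theta,\,-c_0\lambda G^{(2n)}(\phi)\big).$$

Let $\Gamma$ consist of the pairs $(Q(t),Q^*(t))$ and $(\nu P(t),\nu P^*(t))$ with $t\ge t_0$ and $0\le\nu\le1$.

*Monotonicity of $\Gamma$.* Let $s,t\ge t_0$ and $t_*=\min\{s,t\}$. There is a $c_1>0$ such that, for all large $t_0$,

$$\Lambda_\theta(s,t)\ge\frac{c_1}{t_*}\min\{1,|s-t|\dot\theta(t_*)\}^2,\tag{17}$$

and likewise for $\phi$. For $|s-t|\le1/\dot\theta(t_*)=o(t_*)$, this holds because $|\ddot\theta|$ is comparable to $\dot\theta/t$. It persists for larger $|s-t|$, because $\Lambda_\theta$ increases with its larger argument. Set $\kappa=c_1r_0^2/(1+C_0)$, and increase $t_0$ as needed.

Two pairs on the curve $Q$ are monotonically related by (7). For two pairs built from $P$, (7) gives

$$\langle\nu P(s)-\nu'P(t),\nu P^*(s)-\nu'P^*(t)\rangle\ge\sum_{\vartheta\in\{\theta,\phi\}}\Big[\nu^2\lambda(s)+\nu'^2\lambda(t)-\nu\nu'\big(\lambda(s)+\lambda(t)-\Lambda_\vartheta\big)\chi_\vartheta\Big].$$

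By (17),

$$\big(\sqrt{\lambda(s)}-\sqrt{\lambda(t)}\big)^2\le\lambda(t_*)\min\{1,|s-t|/t_*\}^2\le\Lambda_\vartheta .$$

Thus $\lambda(s)+\lambda(t)-\Lambda_\vartheta\le2\sqrt{\lambda(s)\lambda(t)}$. Since $0<\chi_\vartheta\le1$, each bracket is nonnegative.

For one pair of each kind,

$$\langle Q(t)-\nu P(s),Q^*(t)-\nu P^*(s)\rangle\ge\nu\Big[\big(\Lambda_\theta-\lambda(s)\big)\chi_\theta+\lambda(t)\Phi(\phi(t)-\phi(s))\Big].$$

If $|s-t|\dot\phi(t_*)\le r_0$, then $\Phi(\phi(t)-\phi(s))\ge2$ and $\lambda(s)\le2\lambda(t)$, so the bracket is nonnegative. Otherwise, (17) gives

$$\Lambda_\theta\ge\frac{c_1r_0^2}{t_*\log t_*}=(1+C_0)\lambda(t_*).$$

Since $|\Phi(\phi(t)-\phi(s))|\le C_0\chi_\phi\le C_0\chi_\theta$, the bracket is again nonnegative.

Let $T$ be an extension of $\Gamma$ given by Lemma 4. Both components of any $x\in\operatorname{dom}T$ lie in $\mathcal D$. Hence $0\le\langle x,Q(t)\rangle\le\langle x,P(t)\rangle$, and

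$$\|x\|^2\le\sup_{t\ge t_0}\langle x,P(t)\rangle .\tag{18}$$

If $0\in T(x)$, comparison with $(\nu P,\nu P^*)$ as $\nu\to0$ gives $\langle x,(V_\theta,V_\phi)\rangle\le\langle x,P^*\rangle\le0$. Adding the inequalities (8) for the two components shows that the supremum in (18) is zero. So $T^{-1}(0)=\{0\}$.

*The scheme $M$.* By (9), $\mathcal KG_\theta+V_\theta=O(t^{-1}(\log t)^{-3/2})$, which is summable along the grid. For large $t$, let

$$e(t)=-c_0\lambda\,(h\dot\phi)^{-n}G^{(n)}(\phi).$$

Then $\|e(t)\|^2=O(t^{-1}(\log t)^{-3/2})$ as well. When $e$ is differentiated, a derivative falling on $G$ produces a factor $\dot\phi$, and any other derivative produces a factor $O(1/t)$. Therefore

$$\nabla^ne=-c_0\lambda G^{(2n)}(\phi)+O\big(\lambda\dot\phi+\lambda/(t\dot\phi)\big),$$

and the remainder is summable along the grid. It follows that $\{Q(kh)\}$ is a pseudo-run of $M$, with $u^k=Q^*(kh)$ and $e^k=(0,e(kh))$. It does not converge strongly, so $T\notin\mathcal S(M)$ by Lemma 3.

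*The scheme $\tilde M$.* For a run of $\tilde M$, Lemma 2 gives $x^k\rightharpoonup0$ and $\|x^k\|\to L$ for some $L\ge0$. Suppose that $L>0$. By (18), for large $l$ there is a $t_l\ge t_0$ with $\langle x^l,P(t_l)\rangle\ge L^2/2$. Since $x^l\rightharpoonup0$ and $P$ is continuous, $t_l\to\infty$.

Fix $\nu\in(0,1]$, and let $\rho(t)=(\log t_l/\log t)^\kappa$, so that $\dot\rho=-\lambda\rho$. Put $Y=\nu\rho P$ for $t\ge t_l/2$, and $Y=0$ for smaller $t$. For $t\ge t_l$ we have $\nu\rho P^*\in T(Y)$. By (5), as in the proof of (9),

$$\tilde{\mathcal K}Y+\nu\rho P^*=O\big(\dot\phi^{2n+2}+\dot\phi/t\big)\qquad(t\ge t_l),$$

uniformly in $l$. The sum of these errors over $t=t_l+k\tilde h$, $k\ge1$, tends to zero as $l\to\infty$.

Apply Lemma 1 to $d^k=x^{l+k}-Y(t_l+k\tilde h)$ between the indices $0$ and $N$, and use the monotonicity of $T$. Letting $N\to\infty$ and noting that $Y(t)\to0$, we obtain

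$$L^2\le\|x^l-\nu P(t_l)\|^2+o(1)\le L^2-\nu L^2+2\nu^2+o(1)\qquad(l\to\infty).$$

This is false for small $\nu$. Hence $L=0$, and $T\in\mathcal S(\tilde M)$. $\square$

Combining the three theorems gives the classification.

**Theorem 4.** *Let $X$ be an infinite-dimensional real Hilbert space, and let $M$ and $\tilde M$ be admissible schemes. The following are equivalent:*

1. *$\mathcal S(\tilde M)\subset\mathcal S(M)$;*
2. *$\mathcal S(\tilde M)=\mathcal S(M)$;*
3. *$M$ and $\tilde M$ have the same order of dissipation and the same dispersion polynomial.*

*Proof.* By Theorem 1, 3 implies 2, and 2 clearly implies 1. Suppose that 3 fails. If $\tilde a_i\ne a_i$ for some $i<2n$, then $n\ge2$ and Theorem 2 applies. Otherwise $\tilde n\ge n$, and equality would make the types equal, so Theorem 3 applies. In either case we get a mapping in $\mathcal S(\tilde M)\setminus\mathcal S(M)$ on a separable space. Identify that space with a closed subspace of $X$, and take the direct sum with the normal cone mapping of $\{0\}$ on the orthogonal complement. The computed iterates $x^k$ have no component in the complement, so 1 fails. $\square$

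In particular, no admissible scheme converges strongly on a strictly larger set of mappings than another. This is a precise sense in which, as remarked in [17], there is no best LMM.
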